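# An Exact Active Set Method with Few Black-Box Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a strictly convex function exactly, subject to $r$ linear inequalities in a Hilbert space of dimension $n$, using a black box that minimizes it over affine spaces. The method of Neimand and Sabău makes up to $\min(r^n,2^r)$ calls. With $m\le\min(n,r)$ the rank of the constraints, our deterministic method makes $O(m^4\log(m+1)(\log r+\log\log\kappa))$ calls. Here $\kappa$ bounds the ratios of the nonzero Lagrange multipliers and need not be known. A second method also evaluates the objective, and its total operation count is polynomial in $r$ and in the double logarithm of a similar parameter. For smooth, strongly convex objectives, a third method makes an expected polynomial number of calls and gradient evaluations, independently of all numerical data of the polyhedron.

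[MSC Classification] 90C25, 90C60, 49M37

## 1 Introduction

Methods for linearly constrained convex minimization trade exactness against speed. Interior point and cutting plane methods are fast, but their cost grows with the accuracy requested. Active set methods finish at the true minimizer, but their general bounds are superpolynomial in the dimension.

Neimand and Sabău [1] treat equality-constrained minimization as a black box and search the intersections of the constraint hyperplanes by codimension. Their complexity theorem allows for $\min(r^n,2^r)$ such spaces, and their parallel bound needs exponentially many processors.

The best general bounds we know come from LP-type problems. The randomized methods of Clarkson [2], Matoušek, Sharir and Welzl [3], and Gärtner [4] reduce the dependence on the rank $m$ to $e^{O(\sqrt{m\log m})}$. Deterministic methods such as Chan's [5] give $m^{O(m)}$. For differentiable objectives on an orthant, unique sink orientations give $O(1.61^r)$ calls [6, 7]. That abstraction cannot give a polynomial bound, even for acyclic orientations [8].

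Numerical methods pay the logarithm of an accuracy or a condition number. Xu [9] applies cutting planes to the multipliers to obtain approximate solutions. Dadush, Végh and Zambelli [10] solve linear programs exactly in an oracle model. Recently OpenAI [11] proved linear programming strongly polynomial, and Li, Tang and Fang [12] lowered the exponent. Their treatment of scale rests on the minors of the input matrix, for which a black-box objective has no counterpart.

Our method searches for the magnitudes of the multipliers. It keeps a list of guesses and merges the whole list into one nonnegative combination of the constraints. A test then finds a point that either is optimal or refutes an $\Omega(1/m)$ fraction of the guesses. The test calls the black box on affine spaces that need not be intersections of the given hyperplanes, which the black box of [1] permits.

Several ingredients are borrowed. Combining constraints is the idea of surrogate duality [15]. Setting aside the thin directions of a localization set follows Lobel, Paes Leme and Vladu [16]. Our weights adapt the reweighting lemma of Cohen et al. [17] to the sensitivities of Langberg and Schulman [18]. Discarding part of an exponential list with each balanced query is in the spirit of Chen, Li and Yannakakis [19].

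*Contributions of the Paper:* We prove three bounds for exact minimization.

1. For every strictly convex objective, smooth or not, the black box alone suffices, with $O(m^4\log(m+1)(\log r+\log\log\kappa))$ calls (Theorem 3.7).
2. Suppose the nonzero optimal slacks and multipliers lie in a known range $[2^{-R},2^R]$, and the objective can be evaluated. Then the total work on one processor is polynomial in $r$ and $\log R$ (Theorem 4.3). Only this bound relies on [11].
3. Suppose the objective is $\mu$-strongly convex and $L$-smooth, and its gradient can be evaluated. Then the expected number of calls is polynomial in $m$, $\log r$ and $\log\log(L/\mu)$, uniformly over all polyhedra (Theorem 5.4).

The first bound is polynomial even when the multipliers differ by doubly exponential factors. It is not free of conditioning, but alternating our method with an earlier one attains the smaller of the two call counts, up to a factor of two. The first and third bounds count only calls and gradient evaluations, and the bookkeeping between calls uses exponentially long lists.

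Section 2 presents the algorithm, and Section 3 proves its correctness and complexity. Sections 4 and 5 prove the second and third bounds.

## 2 The Algorithm

### 2.1 Definitions

**Definition 2.1.** Let $\mathbb H$ be a real Hilbert space and $r\ge2$. The **slacks** are the functions $s_i(x)=\langle a_i,x\rangle-b_i$ for $i\in[r]$, and
$$P=\{x\in\mathbb H\mid s(x)\ge0\}.$$
Let $m\ge1$ be the dimension of the span of the $a_i$, and put $d=m+1$.

The objective $f:\mathbb H\to\mathbb R$ is strictly convex. Given a nonempty affine space $A$ cut out by finitely many closed hyperplanes, the **black box** returns the minimizer of $f$ on $A$, which is assumed to exist.

Whether $P$ is empty is a linear feasibility question that needs no call, so we assume $P\ne\emptyset$. We write $x^*$ for the minimizer over $P$, and $f^*=f(x^*)$.

**Definition 2.2.** A **multiplier** is a vector $\lambda^*\in\mathbb R^r_{\ge0}$ with $\lambda_i^*s_i(x^*)=0$ for all $i$ and
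$$f(x)\ge f^*+\sum_i\lambda_i^*s_i(x)\qquad\text{for all }x\in\mathbb H. \tag{1}$$
By strict convexity, equality holds only at $x^*$. We let $\kappa\ge4$ be any number such that some multiplier has at most $m$ nonzero entries, all within a factor $\kappa$ of one another.

Lemma 3.1 shows that these objects exist.

**Definition 2.3.** A point $w$ is **low** if $f(w)\le f^*$.

The unconstrained minimizer is low, and so is any convex combination of low points. The only low point in $P$ is $x^*$.

**Definition 2.4.** For $u\in\mathbb R^r_{\ge0}$, put
$$\ell_u(x)=\sum_iu_is_i(x),\qquad \nu_u(x)=\sum_iu_i|s_i(x)|.$$
A point $w$ **covers** $u$ if $\ell_u(w)\ge\frac14\nu_u(w)$. In that case
$$\ell_\lambda(w)\ge\ell_u(w)-\tfrac14\nu_u(w)\ge0\qquad\text{whenever }u\le\lambda\le\tfrac54u. \tag{2}$$

**Definition 2.5.** Let $\mathcal U\subset\mathbb R^r_{\ge0}$ be finite and nonempty. A vector $p=\sum_{u\in\mathcal U}\omega_uu$ with $0\le\omega_u\le1$ is a **balanced combination** of $\mathcal U$ if
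$$\sum_u\omega_u\ge\frac{|\mathcal U|}2
\qquad\text{and}\qquad
\omega_u\nu_u(x)\le\frac{2d}{|\mathcal U|}\,\nu_p(x)\quad\text{for all }u\in\mathcal U,\ x\in\mathbb H.$$

### 2.2 The Algorithm

All calls are made by a procedure $\mathrm{Test}(p,\epsilon)$, constructed in Proposition 3.4. It returns a low point $w$ with
$$\ell_p(w)\ge(1-\epsilon)\,\nu_p(w). \tag{3}$$

Let $\mathcal U_R$ consist of the vectors in $\mathbb R^r$ with at most $m$ nonzero entries, each of the form $(5/4)^k$ for an integer $0\le k\le R$.

> **Algorithm 1: Finds $x^*$.**
>
> $\mathrm{Cover}(\mathcal U)$: while $\mathcal U\neq\emptyset$,
> 1. choose a balanced combination $p$ of $\mathcal U$;
> 2. compute and record $w\gets\mathrm{Test}(p,\frac12)$;
> 3. delete from $\mathcal U$ every vector that $w$ covers.
>
> Main loop: for $R=r,r^2,r^4,\dots$, run $\mathrm{Cover}(\mathcal U_R)$. As soon as a recorded point lies in $P$, return it.

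### 2.3 An Example

**Example 2.6.** Let $s(x)=x$ on $\mathbb R^2$ and $f(x)=\frac12\|x-(-2,1)\|^2$. Then $x^*=(0,1)$, $f^*=2$ and $\lambda^*=(2,0)$. On the line $3x_1+x_2=0$, which is not a constraint hyperplane, the black box returns $w=(-\frac12,\frac32)$. This point is low and satisfies (3) for $p=(1,1)$ and $\epsilon=\frac12$. It covers every $u$ with $9u_2\ge5u_1$, so one call removes all of those guesses, over however many orders of magnitude they range.

## 3 Polyhedral Proofs

### 3.1 Preliminary Proofs

**Lemma 3.1.** The minimizer $x^*$ exists, and some multiplier is supported on constraints with linearly independent normals.

*Proof.* The function $V(c)=\min\{f(x)\mid s(x)=c\}$ is finite and convex on the finite-dimensional affine space $s(\mathbb H)$. It has a unique minimizer, so its sublevel sets are compact. It therefore attains its minimum subject to $c\ge0$. The constraints are affine, so a multiplier exists [20, Theorem 28.2].

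We have $\ell_{\lambda^*}(x)=\langle\sum_i\lambda_i^*a_i,x-x^*\rangle$. Carathéodory's theorem for cones shrinks the support to independent normals without changing this function. ∎

**Lemma 3.2.** Every finite nonempty $\mathcal U\subset\mathbb R^r_{\ge0}$ has a balanced combination.

*Proof.* Let $S\subseteq\mathbb R^r$ be the linear span of $s(\mathbb H)$, so $\dim S\le d$. Put $\alpha=2d/|\mathcal U|$ and fix $\zeta>0$. For $v\in S$ and $\omega\in[0,1]^{\mathcal U}$, write
$$|v|_u=\sum_iu_i|v_i|,\qquad \|v\|_\omega=\sum_u\omega_u|v|_u+\zeta\|v\|_2 .$$
The weights satisfying $\omega_u|v|_u\le\alpha\|v\|_\omega$ for all $u$ and $v$ form a compact set containing $0$. Choose $\omega$ in this set with the largest sum.

If $\omega_u<1$, then the inequality for $u$ is tight at some $v\ne0$. Otherwise, by compactness of the unit sphere, we could raise $\omega_u$ slightly, which only loosens the other inequalities.

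Choose a basis $(e_j)$ of $S$ consisting of $\|\cdot\|_\omega$-unit vectors with the largest absolute determinant. By Cramer's rule, each coordinate of any $v$ in this basis has absolute value at most $\|v\|_\omega$. Every $u$ with $\omega_u<1$ therefore satisfies
$$\alpha\le\sum_j\omega_u|e_j|_u .$$
Summed over all $u$, the right side is at most $d$. Hence at most $d/\alpha=|\mathcal U|/2$ weights are below $1$. A limit point of these weights as $\zeta\to0$ meets Definition 2.5. ∎

### 3.2 A Sufficient Criterion for a Low Point

The test must know that its answers are low without knowing $f^*$. Let $\mathcal V$ be a subspace of the span of the affine functions $s_i$. For a finite nonempty set $W$ of low points, put
$$Y(W)=\{g\in\mathcal V\mid g(w)<0\text{ for all }w\in W\}.$$

**Proposition 3.3.** Let $\Lambda$ be an affine subspace of $\mathcal V$. Suppose that $\Lambda\cap Y(W)$ is nonempty and bounded, and that its members are nonnegative on $P$. Then
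$$A(\Lambda)=\{x\mid g(x)=0\text{ for all }g\in\Lambda\}$$
is nonempty, and the minimizer of $f$ on it is low.

*Proof.* It suffices to show that $A(\Lambda)$ meets $\operatorname{conv}(W\cup\{x^*\})$, whose points are all low. Suppose it does not. Evaluating a basis of $\operatorname{span}\Lambda$ maps this hull to a compact convex set that misses the origin. By separation, some $h\in\operatorname{span}\Lambda$ is negative on $W\cup\{x^*\}$.

Take $g_0\in\Lambda\cap Y(W)$, and write $h=\beta g_0+v$ with $v\in\Lambda-g_0$.

If $\beta>0$, then $h/\beta$ lies in $\Lambda\cap Y(W)$ and is negative at $x^*\in P$, a contradiction.

If $\beta\le0$, then $v=h-\beta g_0$ is negative on $W$. So $v\ne0$, and the ray $g_0+\mathbb R_{\ge0}v$ lies in $\Lambda\cap Y(W)$, contradicting boundedness. ∎

### 3.3 The Test

**Proposition 3.4.** For $p\in\mathbb R^r_{\ge0}$ and $0<\epsilon\le\frac12$, a low point satisfying (3) can be found with $O(d^2\log(d/\epsilon))$ calls.

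*Proof.* Let $\mathcal V$ be the span of the functions $p_is_i$, so $\dim\mathcal V\le d$. If $\mathcal V=\{0\}$, return the unconstrained minimizer. Otherwise put
$$Z=\Big\{\sum_it_ip_is_i\ \Big|\ |t_i|\le1\Big\}.$$
Every member of $\ell_p+Z$ is nonnegative on $P$. Give $\mathcal V$ a Euclidean norm whose unit ball $B$ satisfies $B\subseteq Z\subseteq\gamma B$. John's theorem allows $\gamma=\sqrt d$.

Choose an integer $\tau=O(d^2\log(d\gamma/\epsilon))$ with
$$\tau>2d(d+1)\ln(6\tau d\gamma/\epsilon), \tag{4}$$
and set
$$\eta=\frac{\epsilon}{3\tau\sqrt d},\qquad D_t=\ell_p+\Big(1-\frac{t\epsilon}\tau\Big)Z\quad(0\le t\le\tau).$$

We maintain a set $W$ of low points, a subspace $M\subseteq\mathcal V$, and an ellipsoid $E\subseteq M$. At the start of step $t$, the convex set $G_t=Y(W)\cap D_t$ has two properties:

(a) its orthogonal projection onto $M$ lies in $E$;

(b) it has width at most $2\eta$ along each vector of an orthonormal basis of $M^\perp$.

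Initially $W$ holds the unconstrained minimizer, $M=\mathcal V$, and $E=\ell_p+\gamma B$. Each step $t=0,\dots,\tau-1$ has three parts.

*Call.* Let $c$ be the center of $E$, and let $\Lambda=c+M^\perp$. Suppose $\Lambda\cap Y(W)\cap D_{t+1}$ contains some $g_0$. The ball of radius $\epsilon/\tau$ about $g_0$ lies in $D_t$. By (b), the set $\Lambda\cap G_t$ has diameter at most $2\eta\sqrt d<\epsilon/\tau$. So the convex set $\Lambda\cap Y(W)$ has no point on the boundary of this ball, and must lie inside it.

Proposition 3.3 now applies. We call the black box on $A(\Lambda)$ and add its answer to $W$. Every member of $\Lambda$ vanishes at that answer, so $\Lambda$ now misses $Y(W)$. If there is no $g_0$, we make no call. In both cases $\Lambda\cap G_{t+1}=\emptyset$.

*Cut.* If $G_{t+1}=\emptyset$, stop. Otherwise $M\ne\{0\}$, and the projection of $G_{t+1}$ onto $M$ is a convex set that misses $c$. It lies in a closed half-space of $M$ whose boundary contains $c$. Replace $E$ by the smallest ellipsoid containing the corresponding half of $E$. By the central cut formulas [21, Chapter 3], the product of the semi-axes is multiplied by at most $e^{-1/(2d+2)}$, and the new ellipsoid contains a translate of $\frac12E$.

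*Project.* In an orthonormal basis $(e_j)$ of $M$, write $E$ as a translate of $\{y\mid y^TQ^{-1}y\le1\}$. Suppose $(Q^{-1})_{jj}>\eta^{-2}$ for some $j$, and put $v=Q^{-1}e_j$. The half-width of $E$ along $v$ is
$$\frac{\sqrt{v^TQv}}{\|v\|}\le\frac{\sqrt{v_j}}{v_j}<\eta .$$
Replace $M$ by $M\cap v^\perp$, and $E$ by its projection onto that space. This preserves (a) and (b). Repeat until no such $j$ remains.

We now show that the procedure stops. At the start of a step, $\operatorname{tr}Q^{-1}\le d\eta^{-2}$, so every semi-axis is at least $\eta/\sqrt d$. A cut at most halves the least semi-axis, and a projection does not reduce it. All semi-axes are thus always at least
$$\sigma=\frac{\eta}{2\sqrt d}=\frac\epsilon{6\tau d}.$$
By eigenvalue interlacing, a projection multiplies their product by at most $1/\sigma$. After $t$ cuts, with $\dim M=k$, we obtain
$$\sigma^k\le\gamma^d\,e^{-t/(2d+2)}\,\sigma^{-(d-k)}.$$
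Hence $t\le2d(d+1)\ln(\gamma/\sigma)<\tau$ by (4). The procedure stops after at most $\tau+1$ calls, with $Y(W)\cap D_\tau=\emptyset$.

Every $g\in D_\tau$ is now nonnegative at some point of $W$. By the minimax theorem, a single $w\in\operatorname{conv}W$ has $g(w)\ge0$ for all $g\in D_\tau$. This $w$ is low. Since $\min_{g\in D_\tau}g(w)=\ell_p(w)-(1-\epsilon)\nu_p(w)$, it satisfies (3). ∎

### 3.4 Functional Correctness

**Proposition 3.5.** The procedure $\mathrm{Cover}(\mathcal U)$ ends after $O(d\log(2|\mathcal U|))$ iterations and $O(d^3\log d\,\log(2|\mathcal U|))$ calls. Every $u\in\mathcal U$ is covered by a recorded low point.

*Proof.* Consider one iteration, with current list $\mathcal U$, and let $k$ be the number of vectors that $w$ covers.

If $\nu_p(w)=0$, then $w$ covers every $u$ with $\omega_u>0$, so $k\ge|\mathcal U|/2$.

Otherwise, use $\ell_u(w)\le\nu_u(w)$ for covered vectors and $\ell_u(w)<\frac14\nu_u(w)$ for the rest. With Definition 2.5, this gives
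$$\tfrac12\nu_p(w)\le\ell_p(w)=\sum_u\omega_u\ell_u(w)\le\tfrac14\nu_p(w)+k\,\frac{2d}{|\mathcal U|}\,\nu_p(w).$$

In both cases $k\ge|\mathcal U|/(8d)$, which bounds the number of iterations. Each iteration makes $O(d^2\log d)$ calls by Proposition 3.4. ∎

**Theorem 3.6.** Algorithm 1 returns $x^*$, at the latest in the first pass with $(5/4)^R\ge\kappa$.

*Proof.* Any returned point is low and feasible, so it is $x^*$.

Suppose $(5/4)^R\ge\kappa$, and let $\lambda^*$ be a multiplier witnessing $\kappa$. Let $\lambda$ be its positive multiple whose least nonzero entry is $1$, or let $\lambda=0$ if $\lambda^*=0$. Some $u\in\mathcal U_R$ has $u\le\lambda\le\frac54u$. A recorded point $w$ covers $u$, so $\ell_{\lambda^*}(w)\ge0$ by (2). Then (1) gives
$$f^*\ge f(w)\ge f^*+\ell_{\lambda^*}(w)\ge f^*.$$
Equality holds in (1), so $w=x^*$. ∎

### 3.5 Complexity

**Theorem 3.7.** For every strictly convex $f$ and every nonempty $P$, Algorithm 1 finds the exact minimizer deterministically with
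$$O\big(d^4\log d\,(\log r+\log\log\kappa)\big)$$
calls, where $d\le\min(n,r)+1$. It needs neither the value of $\kappa$ nor any other access to $f$.

*Proof.* For $R\ge r\ge2$ we have $|\mathcal U_R|\le(r(R+1)+1)^m\le R^{3m}$. By Proposition 3.5, a pass makes $O(d^4\log d\,\log R)$ calls. Since $\log R$ doubles between passes, the last pass dominates the sum of these bounds. By Theorem 3.6, that pass has $R\le\max\{r,(\log_{5/4}\kappa)^2\}$. ∎

## 4 Polynomial Running Time

This section bounds all of the work. An *operation* is a real arithmetic operation, comparison or square root, a vector operation or inner product in $\mathbb H$, an evaluation of $f$, or a call. We use two results of OpenAI [11].

**Linear programming** (see also [12, Theorem 1]). A linear program with real data can be solved, with a certificate of optimality, infeasibility or unboundedness, in a number of operations polynomial in its dimensions.

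**Price search** (see also [13, Theorem 3] and [14, Section 4]). A *hypothesis* is a nonempty set of slots $(i,h)\in[r]\times\{\pm1\}$ with integer demands $a_{i,h}\in[-R',R']$. At a price $\pi\in\mathbb Q^r$, a slot has surplus $a_{i,h}-h\pi_i$. An answer $z\in\{\pm1\}^r$ is *consistent* with the hypothesis if, whenever the largest surplus is nonnegative, $z_i=h$ for every slot attaining it. There is a deterministic algorithm that queries prices, runs in bit time polynomial in $r$ and $\log(R'+1)$, and outputs $\xi\in\mathbb Q^r$. The output has $h\xi_i\ge a_{i,h}$ for every slot of every hypothesis consistent with all the answers.

Our task is to supply consistent answers for a nonlinear objective.

**Lemma 4.1.** Let $T>0$ and $\eta=T/(10^4r)$, and let $l,h\in\mathbb R^r$ satisfy $0\le h_j-l_j\le5T$. There is a procedure $\mathrm{Solve}(l,h)$ that takes $\operatorname{poly}(r)$ operations and either fails or returns a point $w$ with
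$$l-\eta\le s(w)\le h+\eta,\qquad f(w)\le\inf\{f(x)\mid l\le s(x)\le h\}.$$
It fails only if no $x$ has $l\le s(x)\le h$.

*Proof.* Run the test on the $2r$ slacks $s_j-l_j$ and $h_j-s_j$, with $p$ all ones and $\epsilon=\eta/(5rT)$. Fail if it requests an empty affine space. By Proposition 3.3, this happens only when the auxiliary polyhedron is empty.

Any returned point satisfies the bound on $f(w)$, either because it is low for that polyhedron or because the infimum is $+\infty$. If $\Delta$ is its total violation, then $\ell_p=\sum_j(h_j-l_j)\le5rT$ and $\nu_p(w)=\ell_p+2\Delta$. So (3) gives $\Delta\le\epsilon\ell_p\le\eta$.

To implement the test, let $B$ be the image of the Euclidean unit ball under the map that defines $Z$, so that $\gamma=\sqrt{2r}$. Each emptiness question is a system of weak and strict linear inequalities of polynomial size. When $G_{t+1}\neq\emptyset$, the cut is read from the Motzkin certificate that $\Lambda\cap G_{t+1}=\emptyset$, using the multipliers of the equations of $\Lambda$. Finding $w\in\operatorname{conv}W$ is one more linear program. The remaining work is linear algebra. ∎

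**Proposition 4.2.** Let $\lambda^*$ be a multiplier, and let $T^*$ be the largest entry of $s(x^*)$ and $\lambda^*$. Suppose we are given an integer $\Gamma\ge1$ with $2^{-\Gamma}\le T^*\le2^\Gamma$. In $\operatorname{poly}(r,\log(2\Gamma))$ operations we can compute $z\in\{\pm1\}^r$ such that
$$s_i(x^*)\ge T^*/8\ \Rightarrow\ z_i=1,\qquad \lambda_i^*\ge T^*/8\ \Rightarrow\ z_i=-1 .$$

*Proof.* For a level $T$, take $\eta$ as in Lemma 4.1 and put $e=r\eta T=T^2/10^4$. Compute
$$w_1=\mathrm{Solve}(0,T),\qquad w_2=\mathrm{Solve}(-2\eta,4T),$$
where scalar bounds apply to every coordinate. Say that $T$ *passes* if both succeed and $f(w_1)-f(w_2)\le3e$.

Every $T\ge T^*$ passes, because then $f(w_1)\le f^*$, while (1) gives $f(w_2)\ge f^*-3e$. Declare $2^{-\Gamma-1}$ to fail. Bisection on the exponent finds a passing power of two $T$ such that $T/2$ fails, and so $T<2T^*$.

Fix this level. For the analysis, put $\theta=T/(2T^*)<1$ and $x=(1-\theta)w_1+\theta x^*$. Then $-\eta\le s(x)\le2T$. By (1) we have $f^*\le f(w_1)+r\eta T^*$. Therefore
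$$f(w_2)\le f(x)\le(1-\theta)f(w_1)+\theta f^*\le f(w_1)+e. \tag{5}$$

For each $i$, run $\mathrm{Solve}$ with bounds $[-\eta,2T]$, except that coordinate $i$ has lower bound $T/32$. Set $z_i=1$ if it returns a point $y$ with $f(y)\le f(w_1)+e$. Otherwise set $z_i=-1$.

Suppose $s_i(x^*)\ge T^*/8$. Then $s_i(x)\ge T/16-\eta\ge T/32$, so $x$ meets these bounds, and (5) gives $z_i=1$.

Suppose instead that $\lambda_i^*\ge T^*/8$ and that a point $y$ is returned. Then $-2\eta\le s(y)\le4T$, so $f(y)\ge f(w_2)$. Also $s_i(y)\ge T/64$, which gives
$$\theta\,\ell_{\lambda^*}(y)\ge\frac T{16}\cdot\frac T{64}-r\cdot\frac T2\cdot2\eta=\frac{T^2}{1024}-e .$$
Average $f(y)\ge f(w_2)$ with (1), and use $\theta f^*\ge f(w_2)-(1-\theta)f(w_1)$ from (5):
$$\begin{aligned}
f(y)&\ge(1-\theta)f(w_2)+\theta f^*+\frac{T^2}{1024}-e\\
&\ge f(w_1)-(2-\theta)\big(f(w_1)-f(w_2)\big)+\frac{T^2}{1024}-e\\
&\ge f(w_1)-7e+\frac{T^2}{1024}\;>\;f(w_1)+e .
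\end{aligned}$$
Hence $z_i=-1$. ∎

**Theorem 4.3.** Suppose we are given an integer $R\ge2$ such that the nonzero entries of $s(x^*)$ and of some multiplier $\lambda^*$ lie in $[2^{-R},2^R]$. Then $x^*$ can be found exactly and deterministically in $\operatorname{poly}(r,\log R)$ operations.

*Proof.* If the unconstrained minimizer is feasible, return it. Otherwise $\lambda^*\ne0$. Consider the hypothesis with

- a slot $(i,1)$ of demand $\lfloor\log_2s_i(x^*)\rfloor+R+1$ whenever $s_i(x^*)>0$;
- a slot $(i,-1)$ of demand $\lfloor\log_2\lambda_i^*\rfloor+R+1$ whenever $\lambda_i^*>0$.

All demands lie in $[1,2R+1]$. Run the price search with $R'=2R+1$.

At a query $\pi$, let $k_i=\lfloor\pi_i\rfloor$ and replace $s_i$ by $2^{-k_i}s_i$. This replaces $\lambda_i^*$ by $2^{k_i}\lambda_i^*$. The $k_i$ have polynomial bit length, so repeated squaring computes these factors in polynomially many operations. Answer the query by Proposition 4.2, with $\Gamma=R+\max_i|k_i|$.

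The surplus of a slot equals the binary logarithm of its rescaled entry, plus $R+1$, plus an error in $(-2,1)$. A slot of largest surplus therefore has rescaled entry at least $T^*/8$. So every answer is consistent.

Let $\xi$ be the output, and put $N=\{i\mid\xi_i<0\}$. Since the demands are positive, $N$ contains the support of $\lambda^*$, and $s_i(x^*)=0$ for all $i\in N$. By (1), the black box returns $x^*$ on $\{x\mid s_i(x)=0,\ i\in N\}$. ∎

**Example 4.4.** Let $f$ be a polynomial of degree $D$ on $\mathbb R^n$, and let $f$ and $s$ have integer coefficients of at most $\beta$ bits. On the support from Lemma 3.1, the pair $(x^*,\lambda^*)$ is the only real solution of the Lagrange equations. Quantifier elimination [22, Theorem 14.16] makes each slack and each multiplier entry a root of a nonzero integer polynomial with coefficients of $\beta D^{O(n)}$ bits. Cauchy's root bound gives $R=\beta D^{O(n)}$. So Theorems 3.7 and 4.3 are polynomial in $n$, $r$, $\log D$ and $\log\beta$, although neither method reads the coefficients of $f$.

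## 5 Smooth Objectives

The parameters $\kappa$ and $R$ depend on the polyhedron. We now remove that dependence when $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, the constants are known, and $\nabla f$ can be evaluated. Scale $f$ so that $L=1$, and let $\chi=\max\{4,L/\mu\}$.

**Definition 5.1.** For $N\subseteq[r]$, let $A_N=\{x\mid s_i(x)=0,\ i\in N\}$, and let $C_N$ be the cone generated by $\{a_i\}_{i\in N}$. We call $N$ a **candidate** if these normals are independent and $A_N\cap P\ne\emptyset$. For a candidate $N$, let $x_N$ minimize $f$ on $A_N$, and put
$$\delta_N(x)=\operatorname{dist}(x,A_N\cap P)+\operatorname{dist}(\nabla f(x),C_N),\qquad \delta(x)=\min_N\delta_N(x).$$

There are at most $(r+1)^m$ candidates, and each $\delta_N$ is $2$-Lipschitz. The support $N^*$ from Lemma 3.1 is a candidate with $\delta_{N^*}(x^*)=0$. In particular, $\delta(x)\le2\|x-x^*\|$. The next lemma is an error bound of a standard kind.

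**Lemma 5.2.** For every $x$ and every candidate $N$, both $x^*$ and $x_N$ lie within $2\chi\delta_N(x)$ of $x$.

*Proof.* Let $q\in A_N\cap P$ and $g\in C_N$ attain the two distances. Then $\|\nabla f(q)-g\|\le\delta_N(x)$. For $y\in\{x^*,x_N\}$ we have $\langle g,y-q\rangle\ge0$ and $\langle\nabla f(y),q-y\rangle\ge0$. Hence
$$\chi^{-1}\|q-y\|^2\le\langle\nabla f(q)-\nabla f(y),q-y\rangle\le\langle\nabla f(q)-g,q-y\rangle .$$
So $\|q-y\|\le\chi\delta_N(x)$. Adding $\|x-q\|\le\delta_N(x)$ finishes the proof. ∎

**Proposition 5.3.** Given $y$ and $\rho>0$ with $\|y-x^*\|\le\rho$, we can find $y'$ with $\|y'-x^*\|\le\rho/(80\chi^2)$. This takes $O(d^4\log d\,(\log r+\log\log\chi))$ calls and gradient evaluations.

*Proof.* Put $\eta=\rho/(640m\chi^4)$. For each candidate $J$, let $(c_i^J)_{i\in J}$ be the basis dual to $(a_i)_{i\in J}$ within their span, and let
$$l_i^J=\max\big\{\eta\|c_i^J\|,\ \langle c_i^J,\nabla f(y)\rangle-2\rho\|c_i^J\|\big\}.$$
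Let $\mathcal U$ contain, for every $J$, all vectors supported on $J$ with entries $u_i=(5/4)^{k_i}l_i^J$, where the $k_i$ are integers with $1\le(5/4)^{k_i}\le1+4\rho/\eta$. Then $\log(2|\mathcal U|)=O(d(\log r+\log\log\chi))$. Run $\mathrm{Cover}(\mathcal U)$, and let $y'$ be the recorded point with the least $\delta$. Proposition 3.5 gives the stated cost.

For the analysis, start with $J=N^*$ and $g=\nabla f(x^*)\in C_J$. If $\langle c_i^J,g\rangle<\eta\|c_i^J\|$ for some $i\in J$, then $g$ is within $\eta$ of the relative boundary of $C_J$. In that case, move $g$ to a nearest boundary point and shrink $J$ to its support. After at most $m$ moves we have
$$g=\sum_{i\in J}\lambda_ia_i,\qquad J\subseteq N^*,\qquad\lambda_i\ge\eta\|c_i^J\|,\qquad\|g-\nabla f(x^*)\|\le m\eta .$$
Since $\lambda_i=\langle c_i^J,g\rangle$ and $\|g-\nabla f(y)\|\le2\rho$, it follows that
$$l_i^J\le\lambda_i\le l_i^J+4\rho\|c_i^J\|\le(1+4\rho/\eta)\,l_i^J .$$
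Extending $\lambda$ by zeros, some $u\in\mathcal U$ has $u\le\lambda\le\frac54u$.

By (2), a recorded low point $w$ satisfies $\langle g,w-x^*\rangle=\ell_\lambda(w)\ge0$. Strong convexity then gives
$$0\ge f(w)-f^*\ge-m\eta\,\|w-x^*\|+\frac1{2\chi}\|w-x^*\|^2,$$
so $\|w-x^*\|\le2\chi m\eta$. Finally, by Lemma 5.2,
$$\|y'-x^*\|\le2\chi\delta(y')\le2\chi\delta(w)\le8\chi^2m\eta=\frac\rho{80\chi^2}.\qquad∎$$

> **Algorithm 2: Finds $x^*$ for a smooth objective.**
>
> Start with the list of all candidates, and repeat:
> 1. Draw $N$ uniformly from the list and compute $x_N$. If $\delta(x_N)=0$, return $x_N$.
> 2. Apply Proposition 5.3 with $y=x_N$ and $\rho=2\chi\delta(x_N)$ to obtain $y'$.
> 3. Delete from the list every $J$ with $\delta_J(y')>\frac12\delta_N(y')$.

The function $\delta$ and Proposition 5.3 always refer to all candidates, including deleted ones.

**Theorem 5.4.** For every nonempty polyhedron, Algorithm 2 returns $x^*$. The expected number of calls and gradient evaluations is
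$$O\big(d^5\log d\,\log r\,(\log r+\log\log\chi)\big).$$

*Proof.* By Lemma 5.2, a returned point is $x^*$, and the radius in step 2 is valid.

Consider a round that does not return, and let $\Delta=\delta_N(x^*)$. Lemma 5.2 at $x=x^*$ gives $\|x_N-x^*\|\le2\chi\Delta$. Hence $\Delta>0$ and $\rho\le8\chi^2\Delta$, so $\|y'-x^*\|\le\Delta/10$.

Every $\delta_J(y')$ is therefore within $\Delta/5$ of $\delta_J(x^*)$, and the threshold in step 3 lies in $[\frac25\Delta,\frac35\Delta]$. So $N^*$ is kept, while every $J$ with $\delta_J(x^*)\ge\delta_N(x^*)$ is deleted.

Count the list as empty once the algorithm returns. Because $N$ is uniform, each round at least halves the expected length of the list. The probability of not having returned after $k$ rounds is thus at most $(r+1)^m2^{-k}$. The expected number of rounds is $O(m\log r)$, and Proposition 5.3 bounds the cost of each. ∎

## 6 Conclusion

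Calling the black box on combinations of the constraints replaces an exponential search of affine spaces by a number of calls polynomial in the rank, logarithmic in the number of constraints, and doubly logarithmic in the spread of the multipliers. The answer remains exact. With function values and a bound on the slacks and multipliers, the total work is polynomial in $r$ and in the double logarithm of that bound. For smooth, strongly convex objectives, the number of calls is independent of the conditioning of the polyhedron.

We have not proved a polynomial bound free of all conditioning for arbitrary strictly convex objectives. Whether the term $\log\log\kappa$ can be removed is open, as is whether Algorithm 2 can be run with polynomial bookkeeping.

## References

1. E. D. Neimand, Ş. Sabău. A parallel linear-constraint active set method. arXiv:2109.07565.
2. K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42, 1995.
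3. J. Matoušek, M. Sharir, E. Welzl. A subexponential bound for linear programming. *Algorithmica* 16, 1996.
4. B. Gärtner. A subexponential algorithm for abstract optimization problems. *SIAM J. Comput.* 24, 1995.
5. T. M. Chan. Improved deterministic algorithms for linear programming in low dimensions. *ACM Trans. Algorithms* 14, 2018.
6. T. Szabó, E. Welzl. Unique sink orientations of cubes. FOCS 2001.
7. B. Gärtner, I. Schurr. Linear programming and unique sink orientations. SODA 2006.
8. Finding the sink of an acyclic unique sink orientation takes superpolynomial time. arXiv:2612.37748.
9. Y. Xu. First-order methods for problems with O(1) functional constraints can have almost the same convergence rate as for unconstrained problems. arXiv:2010.02282.
10. D. Dadush, L. A. Végh, G. Zambelli. On finding exact solutions of linear programs in the oracle model. arXiv:2606.11820.
11. OpenAI. Preprint giving a deterministic strongly polynomial algorithm for linear programming, 2026.
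12. Y. Li, J. Tang, C. Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390.
13. T. Lu, H. Xiao, Q. Fang. A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. arXiv:2611.35463.
14. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645.
15. H. J. Greenberg, W. P. Pierskalla. Surrogate mathematical programming. *Oper. Res.* 18, 1970.
16. I. Lobel, R. Paes Leme, A. Vladu. Multidimensional binary search for contextual decision-making. *Oper. Res.* 66, 2018.
17. M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS 2015.
18. M. Langberg, L. J. Schulman. Universal ε-approximators for integrals. SODA 2010.
19. X. Chen, Y. Li, M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. STOC 2024.
20. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
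21. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
22. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
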